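\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

\title{Simple exact simulation of diffusion bridges\\ by a test of the end-points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bladt and S{\o}rensen approximate a diffusion bridge by splicing a forward path and a time-reversed path where they first meet, and they remove the bias by Markov chain Monte Carlo. We show that one inequality between the end-points of the two paths removes the bias completely. This gives independent, exact bridges for every non-explosive one-dimensional diffusion, whether or not its speed measure is finite. No exact rejection rule for the spliced path accepts more than twice as often, and the factor two is sharp. For stationary data with spacing $\Delta$ from a diffusion with spectral gap $\lambda$, the mean number of trials per bridge is at most $(\pi^2/4)\{1-\log(1-\mathrm{e}^{-\lambda\Delta})\}$. A second exact algorithm is designed for long intervals. The expected total length of the paths it simulates is $\Delta+o(\Delta)$ for every ergodic diffusion, and $\Delta+O(1)$ if there is a spectral gap. As an application to inference, we obtain an unbiased estimator of the log-likelihood with variance at most $\pi^2/6$ per observation.
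\end{abstract}

\section{Introduction}

This paper gives a rejection sampler that turns unconditioned paths of a one-dimensional diffusion into exact and independent diffusion bridges. Bridges are the missing data when a diffusion is observed at discrete times, so they must be drawn in large numbers by EM-algorithms and Gibbs samplers for such data.

We start from the construction of Bladt and S{\o}rensen \cite{BS}. Run two independent copies $X^1$ and $X^2$ of the diffusion for a time $\Delta$, the first from $a$ and the second from $b$, and reverse the second in time. If the two paths meet, follow the first until the meeting and the second afterwards. The resulting path $Z$ goes from $a$ to $b$, but it does not have the law of a bridge. Our main result is that it has exactly that law if we keep it only when
\[
(X^2_\Delta-a)(X^1_\Delta-b)<0 .
\]
In words, we keep the pairs that meet although their end-points do not force them to. The reason is found in the two unused pieces, which join to form a second path from $X^2_\Delta$ to $X^1_\Delta$. The two new paths behave like a bridge and an independent free diffusion, subject only to the condition that they meet. That condition is the source of the bias. Under the inequality above it holds automatically, by the intermediate value theorem.

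Many bridge samplers correct a guided process by a Metropolis--Hastings step; see Roberts and Stramer \cite{RS}, Delyon and Hu \cite{DH} and Schauer, van der Meulen and van Zanten \cite{SMZ}. The rejection samplers of Beskos, Papaspiliopoulos and Roberts \cite{BPR06,BPR08} give independent exact draws, but their cost typically grows exponentially in $\Delta$. The main theorem of \cite{BS}, Theorem 2.1 there, assumes a finite speed measure and identifies $Z$ as a bridge conditioned on being hit by an auxiliary diffusion. The initial law of the auxiliary diffusion, which has to be the invariant law, was corrected by Bladt, Mider and S{\o}rensen \cite{BMS}. In those papers the bridge law is reached as the equilibrium of a pseudo-marginal Markov chain, each step of which has cost linear in $\Delta$. Bladt, Finch and S{\o}rensen \cite{BFS} extended the construction to several dimensions. Mider, Jenkins, Pollock, Roberts and S{\o}rensen \cite{MJPRS} freed the one-dimensional version from discretization error. Both extensions still rely on a Markov chain. Recently Blanchet, Jin and Liu \cite{BJL} obtained independent exact draws for multivariate uniformly elliptic diffusions with bounded smooth coefficients, at an expected cost polynomial in $\Delta$. We know of no earlier method that gives independent exact bridges of a general ergodic scalar diffusion at a cost linear in $\Delta$.

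The end-point test does this, and it needs no auxiliary diffusion, no transformation of the state space and no likelihood ratio. It is also valid when the speed measure is infinite. We prove that its acceptance probability is always at least half of the best that any exact rule for accepting $Z$ can achieve. For long intervals we go further and build an exact sampler that costs, to first order, as much as one unconditioned path. Our basic tool is the exchange of two paths at their meeting time, which is due to Karlin and McGregor \cite{KM} and underlies \cite{BS} as well. As in \cite{BS}, an algorithm is called exact if it is exact whenever the unconditioned paths and their meeting times are. For a class that includes the hyperbolic and sine diffusions, these too can be simulated without error.

Section~\ref{sec2} contains the main theorem, the bounds on the acceptance probability and the algorithm for long intervals. Section~\ref{sec3} treats examples and the removal of discretization error. Section~\ref{sec4} gives an application to likelihood inference, and Section~\ref{sec5} sums up.

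\section{Diffusion bridge simulation}\label{sec2}

\subsection{Exact bridge simulation}

Consider the equation
\begin{equation}\label{sde}
\dd X_t=\alpha(X_t)\,\dd t+\sigma(X_t)\,\dd W_t
\end{equation}
on an interval $I=(\ell,r)$. We assume throughout that $\sigma>0$, that $(1+|\alpha|)/\sigma^2$ is locally integrable on $I$, and that the solution, which is then unique in law, does not leave $I$. The speed measure is $\mu(\dd x)=m(x)\,\dd x$, where, up to a constant factor,
\[
m(x)=\frac1{\sigma^2(x)}\exp\biggl(2\int^x\frac{\alpha(y)}{\sigma^2(y)}\,\dd y\biggr).
\]
We use the following classical fact; see It\^o and McKean \cite[Section 4.11]{IM} or Borodin and Salminen \cite[Chapter II]{BoSa}. The transition density can be written as $p_t(x,y)=q_t(x,y)m(y)$, where $q$ is strictly positive, jointly continuous, symmetric in $(x,y)$, and satisfies the Chapman--Kolmogorov equation with respect to $\mu$. The same holds for the diffusion killed on leaving an open subinterval. By Scheff\'e's lemma the transition probabilities of $X$ are continuous in total variation, so a pair of independent copies of $X$ is a strong Markov process.

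Let $C_\Delta$ be the space of continuous functions from $[0,\Delta]$ to $I$, with the uniform topology. Let $P_x$ be the law of the diffusion started at $x$, and put
\[
Q=\int_I P_x\,\mu(\dd x).
\]
The measure $Q$ is $\sigma$-finite, and by the symmetry of $q$ it is stationary and invariant under time reversal. We write $y$ for the path under $Q$. For $a,b\in I$, the law $B=B^\Delta_{a,b}$ of the $(0,a,\Delta,b)$-bridge is the probability measure on $C_\Delta$ under which the values at times $0<t_1<\dots<t_k<\Delta$ have the density
\begin{equation}\label{fdd}
q_{t_1}(a,x_1)\,q_{t_2-t_1}(x_1,x_2)\cdots q_{\Delta-t_k}(x_k,b)\big/q_\Delta(a,b)
\end{equation}
with respect to $\mu^{\otimes k}$; see Fitzsimmons, Pitman and Yor \cite{FPY}. Its time reversal is $B^\Delta_{b,a}$.

For two paths put $\tau(x,y)=\inf\{t\in[0,\Delta]:x_t=y_t\}$, with $\inf\emptyset=\infty$. Let $X^1$ and $X^2$ be independent solutions of (\ref{sde}) with $X^1_0=a$ and $X^2_0=b$. Write $\bar X_t=X^2_{\Delta-t}$ and $\tau=\tau(X^1,\bar X)$. On $\{\tau\le\Delta\}$ define the spliced path $Z$ and the left-over path $V$ by
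\[
(Z_t,V_t)=\begin{cases}(X^1_t,\bar X_t),&0\le t\le\tau,\\[2pt](\bar X_t,X^1_t),&\tau<t\le\Delta.\end{cases}
\]
The algorithm is to simulate independent pairs $(X^1,X^2)$ until the event
\begin{equation}\label{E}
E=\{\tau\le\Delta\}\cap\bigl\{(X^2_\Delta-a)(X^1_\Delta-b)<0\bigr\}
\end{equation}
occurs, and then to return $Z$. We call the simulation of one pair a trial.

\begin{theo}\label{main}
For all $a,b\in I$ and $\Delta>0$, the conditional distribution of $Z$ given $E$ is that of a $(0,a,\Delta,b)$-bridge. Moreover,
\begin{equation}\label{acc}
P(E)=q_\Delta(a,b)H_\Delta(a,b)>0,\qquad\text{where }H_\Delta(a,b)=Q\bigl((y_0-a)(y_\Delta-b)<0\bigr).
\end{equation}
\end{theo}

The proof rests on a lemma that gives the joint law of $Z$ and $V$.

\begin{lem}\label{switch}
For every measurable $f\ge0$ on $C_\Delta\times C_\Delta$,
\begin{equation}\label{joint}
\Exp\bigl[f(Z,V);\tau\le\Delta\bigr]=q_\Delta(a,b)\iint f(z,y)\,1\{\tau(z,y)\le\Delta\}\,B(\dd z)\,Q(\dd y).
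\end{equation}
\end{lem}

\begin{proof}
Fix $t<\Delta$. Let $\Lambda_t$ be the measure that $P_a\otimes Q$ induces on pairs $(x,y)$ of paths on $[0,t]$. By the symmetry of $q$, the vector $(\bar X_0,\bar X_{t_1},\dots,\bar X_{t_k})$ has the density $q_{t_1}(y_0,y_1)\cdots q_{\Delta-t_k}(y_k,b)$ with respect to $\mu^{\otimes(k+1)}$. Together with (\ref{fdd}), this gives two descriptions.
\begin{enumerate}
\item[(a)] On $[0,t]$, the pair $(X^1,\bar X)$ has density $q_{\Delta-t}(y_t,b)$ with respect to $\Lambda_t$. After time $t$ the two paths continue independently, the first as a free diffusion and the second as a bridge to $b$.
\item[(b)] On $[0,t]$, the measure $q_\Delta(a,b)\,B\otimes Q$ has density $q_{\Delta-t}(x_t,b)$ with respect to $\Lambda_t$. After time $t$ the two paths continue independently, the first as a bridge to $b$ and the second as a free diffusion.
\end{enumerate}
Let $\Phi$ exchange $x$ and $y$ after time $\tau(x,y)$. It is an involution of the set $\{\tau(x,y)\le t\}$ and does not change the meeting time. It also preserves the restriction of $\Lambda_t$ to this set. Indeed, by the strong Markov property, the two paths continue after their meeting as independent diffusions from a common point.

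On $\{\tau\le t\}$ we have $(Z,V)=\Phi(X^1,\bar X)$, and $\Phi$ exchanges the values at time $t$. By (a), the restriction of $(Z,V)$ to $[0,t]$ therefore has, on this event, the density $q_{\Delta-t}(x_t,b)1\{\tau(x,y)\le t\}$ with respect to $\Lambda_t$. After time $t$, the path $Z=\bar X$ continues as a bridge to $b$, and $V=X^1$ continues independently as a free diffusion. Comparison with (b) proves (\ref{joint}) with the condition ``$\le\Delta$'' replaced by ``$\le t$'' on both sides.

Now let $t\uparrow\Delta$. A meeting at time $\Delta$ requires $X^1_\Delta=b$ on the left and $y_\Delta=b$ on the right, and both are null events.
\end{proof}

\begin{remark}
Put $w_t(z)=Q(\tau(z,y)\le t)$. Since $\tau(Z,V)=\tau$, the lemma gives
\begin{equation}\label{marg}
P(Z\in\dd z,\ \tau\le t)=q_\Delta(a,b)\,w_t(z)\,B(\dd z),\qquad t\le\Delta .
\end{equation}
When $\mu$ is finite and $t=\Delta$, this is the theorem of \cite{BS} in its corrected form \cite{BMS}.
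\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
Let $A=\{y:(y_0-a)(y_\Delta-b)<0\}$. Since $V_0=X^2_\Delta$ and $V_\Delta=X^1_\Delta$, we have $E=\{\tau\le\Delta,\ V\in A\}$. If $y\in A$ and $z$ is any continuous path from $a$ to $b$, then $y-z$ has opposite signs at times $0$ and $\Delta$. Hence $\tau(z,y)\le\Delta$, and the indicator in (\ref{joint}) equals one. For measurable $f,g\ge0$ we obtain
\begin{equation}\label{prod}
\Exp\bigl[f(Z)g(V);E\bigr]=q_\Delta(a,b)\int f\,\dd B\int_A g\,\dd Q .
\end{equation}
Take $g=1$, and note that $Q(A)>0$ because $q_\Delta>0$.
\end{proof}

\subsection{The acceptance probability}

The test (\ref{E}) looks at only two numbers, so one might expect a more elaborate test to accept far more often. This is not so. By an \emph{exact rule} we mean any event $G\subseteq\{\tau\le\Delta\}$ such that $P(Z\in\cdot\,,G)=P(G)B(\cdot)$. It may depend on the whole of both paths and on additional randomness, and its definition may involve the unknown transition density.

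\begin{theo}\label{two}
For all $a,b\in I$ and $\Delta>0$, every exact rule $G$ satisfies $P(G)\le2P(E)$. For Brownian motion with $a=b$ there is an exact rule with $P(G)=2P(E)$.
\end{theo}

\begin{proof}
Write $w=w_\Delta$, and let $w_*$ be the essential infimum of $w$ under $B$. By (\ref{marg}), an exact rule satisfies $P(G)\le q_\Delta(a,b)w_*$. In view of (\ref{acc}), the first claim follows if $w_*\le2H_\Delta(a,b)$. We prove this by finding a path that is hard to hit.

\emph{Step 1: $w$ is finite and upper semicontinuous.} Let $K\subset I$ be a compact interval with non-empty interior, and put
\[
\beta=\inf\{P_x(X_s\in K):x\in K,\ 1\le s\le\Delta+1\}>0.
\]
The strong Markov property and stationarity give
\[
\beta\,Q(y\text{ visits }K\text{ during }[0,\Delta])\le Q(y_{\Delta+1}\in K)=\mu(K)<\infty .
\]
Suppose that $z^n\to z$ in $C_\Delta$. All these paths lie in one such $K$, and a path that meets infinitely many $z^n$ also meets $z$. The reverse Fatou lemma gives $\limsup w(z^n)\le w(z)<\infty$.

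\emph{Step 2: $w_*\le w(z)$ for every $z\in C_\Delta$ from $a$ to $b$.} First, an open subset of $C_\Delta$ that contains a path $\gamma$ has positive $P_{\gamma_0}$-probability. To see this, take a fine partition $(t_i)$ of $[0,\Delta]$ and short open intervals $J_i\supset\gamma([t_i,t_{i+1}])$. The killed transition densities are positive. So with positive probability the diffusion stays in $J_i$ during $[t_i,t_{i+1}]$ and is in $J_i\cap J_{i+1}$ at each interior partition point $t_{i+1}$.

Now let $U=\{x:\sup_t|x_t-z_t|<\varepsilon\}$. By what was just shown, there is positive probability that $X^1,\bar X\in U$, $X^1_\Delta>b$ and $\bar X_0>a$. The two paths then meet, and $Z\in U$. Thus $B(U)>0$ by (\ref{marg}). As $\varepsilon$ is arbitrary, Step 1 gives the claim.

\emph{Step 3: the median curve.} For $t<\Delta$ let $g(t,x)=P_x(X_{\Delta-t}>b)$. This function is jointly continuous. It is also strictly increasing in $x$. Indeed, let $X$ and $X'$ be independent copies started at $x<x'$. Exchanging them at their meeting time shows that
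\[
g(t,x')-g(t,x)=P\bigl(\text{no meeting by time }\Delta-t,\ X_{\Delta-t}\le b<X'_{\Delta-t}\bigr),
\]
which is positive by the first part of Step 2.

Fix $k_1,k_2\in I$ with $k_1<a,b<k_2$. Let $c(t)$ be the unique minimizer of $|g(t,\cdot)-\frac12|$ on $[k_1,k_2]$. Uniqueness and compactness make $c$ continuous on $[0,\Delta)$. As $t\uparrow\Delta$, the function $g(t,x)$ tends to $1$ for $x>b$ and to $0$ for $x<b$. So $c$ extends continuously with $c(\Delta)=b$. By construction, for $t<\Delta$,
\begin{equation}\label{median}
g(t,c(t))\ge\tfrac12\ \text{ if }c(t)<k_2,\qquad g(t,c(t))\le\tfrac12\ \text{ if }c(t)>k_1 .
\end{equation}

Let $J$ be the closed interval between $a$ and $c(0)$. Define a stopping time by $\eta=0$ if $y_0\in J$ and $\eta=\tau(c,y)$ otherwise. Let $z^n$ run linearly from $a$ to $c(1/n)$ during $[0,1/n]$ and follow $c$ afterwards. A path that meets infinitely many $z^n$ either meets $c$ or starts in $J$. Step 2 and the reverse Fatou lemma therefore give $w_*\le Q(\eta\le\Delta)$.

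\emph{Step 4: the bound.} The sets $\{y_0=a\}$ and $\{\eta=\Delta\}$ are $Q$-null. On $\{y_0<a,\ \eta<\Delta\}$ we have $y_\eta\ge c(\eta)$. If moreover $c(\eta)<k_2$, then by (\ref{median}) and the strong Markov property, the path ends above $b$ with conditional probability at least $\frac12$. Hence
\[
Q(y_0<a,\ \eta<\Delta)\le2Q(y_0<a,\ y_\Delta>b)+Q(y_0<a,\ \max y\ge k_2).
\]
In the same way,
\[
Q(y_0>a,\ \eta<\Delta)\le2Q(y_0>a,\ y_\Delta<b)+Q(y_0>a,\ \min y\le k_1).
\]
The last set in each line consists of paths that visit $a$, so it has finite measure by Step 1. These two sets decrease to the empty set as $k_2\uparrow r$ and $k_1\downarrow\ell$. Adding the two lines and passing to the limit gives $w_*\le2H_\Delta(a,b)$.

\emph{Step 5: sharpness.} Accepting $Z$ with probability $w_*/w(Z)$ is an exact rule with $P(G)=q_\Delta(a,b)w_*$. For Brownian motion take $m=1$, so that $H_\Delta(a,a)=\Exp|W_\Delta|$. The path $x+W$ meets $z$ exactly when $x$ lies in the range of $z-W$. So $w(z)=\Exp\osc(z-W)$, where $\osc=\max-\min$ over $[0,\Delta]$. We have $\osc(z-W)+\osc(z+W)\ge2\osc W$, and $W$ is symmetric. Hence $w(z)\ge\Exp\osc W=2\Exp|W_\Delta|$, and $w_*=2H_\Delta(a,a)$.
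\end{proof}

\begin{remark}
The theorem also compares our sampler with the Metropolis--Hastings chain of \cite[Section 2.3]{BS}, in the manner of Liu \cite{Liu}. Take that chain in its ideal form, with $w$ known, and put $\bar w=\int w\,\dd B$. It leaves a state $z$ with probability at most $w(z)/\bar w$. Testing its Dirichlet form on indicators of small sets where $w$ is near $w_*$ shows that its relaxation time is at least $\bar w/w_*$. Our sampler uses on average $P(\tau\le\Delta)/P(E)=\bar w/H_\Delta(a,b)\le2\bar w/w_*$ spliced paths. An exact independent draw thus takes no more proposals than two relaxation times of the chain.
\end{remark}

In the rest of Section~\ref{sec2} we assume that the diffusion is ergodic, that is, $\mu(I)<\infty$. We scale $m$ so that $\mu$ is the invariant probability measure, with distribution function $F$. The transition operators $S_t$ form a self-adjoint contraction semigroup on $L^2(\mu)$. Since $q_t>0$, only constants are invariant. By the spectral theorem, $\|S_tf\|\to0$ for every $f$ with mean zero. We say that there is a spectral gap $\lambda>0$ if $\|S_tf\|\le\mathrm{e}^{-\lambda t}\|f\|$ for all such $f$ and all $t$.

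In statistical applications $a$ and $b$ are consecutive observations. We say that the end-points are \emph{drawn from the model} if $(a,b)$ has the law $q_\Delta(a,b)\mu(\dd a)\mu(\dd b)$ of $(X_0,X_\Delta)$ for the stationary diffusion. The mean cost then has a bound that depends on the model only through $\lambda\Delta$.

\begin{theo}\label{average}
For an ergodic diffusion,
\[
\lim_{\Delta\to\infty}P(E)=F(a)\{1-F(b)\}+F(b)\{1-F(a)\}>0 .
\]
If there is a spectral gap $\lambda$ and the end-points are drawn from the model, then for every $\Delta>0$ the number $N$ of trials satisfies
\begin{equation}\label{EN}
\Exp N\le\frac{\pi^2}{4}\Bigl\{1-\log\bigl(1-\mathrm{e}^{-\lambda\Delta}\bigr)\Bigr\}.
\end{equation}
\end{theo}

\begin{proof}
Put $u=F(a)$, $v=F(b)$ and $\Gamma=u+v-2uv$. Under the probability measure $Q$, let $\xi=1\{y_0<a\}$ and $\zeta=1\{y_\Delta<b\}$. Then
\[
H_\Delta(a,b)=Q(\xi\ne\zeta)=\Gamma-2\operatorname{Cov}(\xi,\zeta),
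\]
and the covariance tends to zero as $\Delta\to\infty$. Also $\|q_1(a,\cdot)\|^2=q_2(a,a)<\infty$, and for $\Delta>2$,
\begin{equation}\label{qlim}
q_\Delta(a,b)-1=\bigl\langle q_1(a,\cdot)-1,\ S_{\Delta-2}\{q_1(b,\cdot)-1\}\bigr\rangle\longrightarrow0 .
\end{equation}
The limit now follows from (\ref{acc}).

With a spectral gap,
\[
2\operatorname{Cov}(\xi,\zeta)\le\mathrm{e}^{-\lambda\Delta}\{u(1-u)+v(1-v)\}\le\mathrm{e}^{-\lambda\Delta}\Gamma .
\]
So $H_\Delta\ge\varepsilon\Gamma$, where $\varepsilon=1-\mathrm{e}^{-\lambda\Delta}$. We also have $H_\Delta=Q(\xi\neq\zeta)\ge|u-v|$. The factor $q_\Delta$ in (\ref{acc}) cancels against the density of the end-points, so
\[
\Exp N=\iint\frac{\mu(\dd a)\mu(\dd b)}{H_\Delta(a,b)}\le2\iint_{0<v<u<1}\frac{\dd u\,\dd v}{\max(u-v,\ \varepsilon\Gamma)} .
\]
Substitute $u=ks/(1+ks)$ and $v=s/(1+s)$, with $s>0$ and $k>1$. Then
\[
\frac{\dd u\,\dd v}{\Gamma}=\frac{\dd k\,\dd s}{(1+k)(1+ks)(1+s)},\qquad\frac{u-v}{\Gamma}=\frac{k-1}{k+1}=:t .
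\]
Integration over $s$ leaves $(k^2-1)^{-1}\log k\,\dd k$. In terms of $t$ the bound becomes
\[
\Exp N\le\int_0^1\frac{\kappa(t)}{\max(t,\varepsilon)}\,\dd t,\qquad\kappa(t)=\frac1t\log\frac{1+t}{1-t}=2\sum_{j\ge0}\frac{t^{2j}}{2j+1}.
\]
The function $\kappa$ increases and has integral $\pi^2/4$. The function $1/\max(t,\varepsilon)$ is non-increasing and has integral $1-\log\varepsilon$. Chebyshev's integral inequality gives (\ref{EN}).
\end{proof}

\subsection{Long time intervals}

We measure the cost of an algorithm by the total length $L$ of all unconditioned paths that it simulates. By Theorem~\ref{average}, the end-point test has $\Exp L=2\Delta/P(E)=O(\Delta)$. The constant is large when $a$ and $b$ lie in the same tail of $\mu$, and Theorem~\ref{two} shows that no other rule for accepting $Z$ can repair this. We now reduce the constant to one by adding a second kind of proposal. This requires draws from $\mu$.

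The idea is to split the bridge law into the part $w_tB$ and the remainder $(1-w_t)B$. The first is produced by splicing, according to (\ref{marg}). The second consists of bridges that avoid a stationary path for a long time, so almost all attempts to produce it can be abandoned early. To combine the two in the right proportions, we need a test whose acceptance probability depends on one of the end-points only through $q$. Define
\[
h_t(a)=\int_IP_x(X_t<a)\,P_x(X_t>a)\,\mu(\dd x)>0 .
\]

\begin{lem}\label{extended}
Continue $X^1$ up to time $2\Delta$, and let $E^+=E\cap\{(X^2_\Delta-a)(X^1_{2\Delta}-a)<0\}$. Then
\[
P(Z\in\cdot\,,E^+)=h_\Delta(a)\,q_\Delta(a,b)\,B(\cdot).
\]
In particular, $q_t(a,x)\le1/h_\Delta(a)$ for all $x\in I$ and $t\ge\Delta$.
\end{lem}

\begin{proof}
Given both paths on $[0,\Delta]$, the additional condition has probability $P_{V_\Delta}(X_\Delta>a)$ if $V_0<a$, and $P_{V_\Delta}(X_\Delta<a)$ if $V_0>a$. By (\ref{prod}), $P(Z\in\cdot\,,E^+)$ equals $q_\Delta(a,b)B(\cdot)$ multiplied by
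\[
\int_{\{y_0<a,\ y_\Delta>b\}}P_{y_\Delta}(X_\Delta>a)\,\dd Q+\int_{\{y_0>a,\ y_\Delta<b\}}P_{y_\Delta}(X_\Delta<a)\,\dd Q .
\]
Reverse time and put $x=y_\Delta$. The first term becomes the part of the integral $h_\Delta(a)$ over $x>b$, and the second becomes the part over $x<b$. This proves the formula. The bound holds for $t=\Delta$ because $P(E^+)\le1$ for every $b$, and for $t>\Delta$ by the Chapman--Kolmogorov equation.
\end{proof}

We call the experiment of the lemma an \emph{extended trial} from $a$ to $b$ of duration $\Delta$. Its cost is $3\Delta$. Now fix $T\in(0,\Delta)$, and put $D=\Delta-T$ and $h=h_T(b)$. The algorithm repeats the following round, with fresh randomness, until a path is returned.
\begin{enumerate}
\item[(1)] Choose step (2) or step (3), each with probability $\frac12$.
\item[(2)] Draw a point from $\mu$ and run two independent diffusions from it for a time $T$. End the round unless the first finishes below $b$ and the second above $b$. Simulate $X^2$ on $[0,\Delta]$, and then $X^1$ up to time $\tau\wedge D$. If $\tau\le D$, return $Z$. Otherwise end the round.
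\item[(3)] Run $X^1$ and an independent stationary diffusion $Y$ up to time $\rho\wedge D$, where $\rho$ is their meeting time. End the round if $\rho\le D$. Make one extended trial from $b$ to $X^1_D$ of duration $T$. If it is accepted, return $X^1$ on $[0,D]$ followed by the time reversal of the accepted path. Otherwise end the round.
\end{enumerate}
The first part of step (2) is a coin with success probability $h$. Balancing two branches by such a coin is the device of the two-coin algorithm of Gon\c{c}alves, {\L}atuszy\'nski and Roberts \cite{GLR} and the Bernoulli race of Dughmi, Hartline, Kleinberg and Niazadeh \cite{DHKN}.

\begin{theo}\label{long}
For every ergodic diffusion the algorithm returns an exact $(0,a,\Delta,b)$-bridge, and
\begin{equation}\label{cost}
\Delta\le\Exp L\le\frac1{q_\Delta(a,b)}\biggl\{\Delta+\frac{3\,\Exp(\rho\wedge\Delta)+5T}{h}\biggr\}.
\end{equation}
\begin{enumerate}
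\item[\textup{(i)}] For fixed $a$, $b$ and $T$, we have $\Exp L=\Delta+o(\Delta)$ as $\Delta\to\infty$. If there is a spectral gap, then $\Exp L=\Delta+O(1)$.
\item[\textup{(ii)}] Suppose that there is a spectral gap $\lambda$, that $\Delta>T=1/\lambda$, and that the end-points are drawn from the model. Whenever $|F(b)-\frac12|>|F(a)-\frac12|$, run the algorithm from $b$ to $a$ and reverse its output. Then
\[
\Exp L\le\Delta+58/\lambda .
\]
\end{enumerate}
\end{theo}

The leading term $\Delta$ is the length of the output, so it cannot be lowered by any method that assembles the bridge from disjoint pieces of simulated paths. For the proof we need a lemma on the tail $\psi_t(a)=P(\rho>t)$ of the meeting time, with $X^1$ and $Y$ defined on $[0,\infty)$.

\begin{lem}\label{meet}
For every $a$, $\psi_t(a)\to0$ as $t\to\infty$. If there is a spectral gap $\lambda$, then $\|\psi_t\|\le\mathrm{e}^{-\lambda t}$ and $\psi_t(a)=O(\mathrm{e}^{-\lambda t})$.
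\end{lem}

\begin{proof}
Let $R_t=S_t\otimes S_t$ be the semigroup of two independent copies, acting on $L^2(\mu\otimes\mu)$. It is self-adjoint and has a positive density, and it inherits the spectral gap of $S_t$. The function $s(x,y)=\operatorname{sign}(x-y)$ has mean zero and norm one. So $\|R_ts\|\to0$, and $\|R_ts\|\le\mathrm{e}^{-\lambda t}$ if there is a gap.

Pairs that have met by time $t$ contribute zero to $R_ts(x,y)$, as is seen by exchanging them. All other pairs keep their initial order. Hence $|R_ts(x,y)|$ is the probability of no meeting by time $t$, and
\[
\psi_t(a)=\int|R_ts(a,y)|\,\mu(\dd y).
\]
This gives $\|\psi_t\|\le\|R_ts\|$. For $t>1$, the inequality $|R_ts|\le R_1|R_{t-1}s|$ and the invariance of $\mu$ give
\[
\psi_t(a)\le S_1\psi_{t-1}(a)\le q_2(a,a)^{1/2}\|\psi_{t-1}\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{long}]
Write $q=q_\Delta(a,b)$. By (\ref{marg}), step (2) returns a path in $\dd z$ with probability $hq\,w_D(z)B(\dd z)$.

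In step (3), the probability that $\rho>D$ and that the restriction of $X^1$ to $[0,D]$ lies in $\dd x$ is $\{1-w_D(x)\}P_a(\dd x)$. By Lemma~\ref{extended}, the extended trial is then accepted with probability $h\,q_T(x_D,b)$, and its reversed output is a bridge from $x_D$ to $b$. By description (b) in the proof of Lemma~\ref{switch}, step (3) therefore returns a path in $\dd z$ with probability $hq\{1-w_D(z)\}B(\dd z)$.

So one round returns a path in $\dd z$ with probability $\frac12hq\,B(\dd z)$. The output is exact, and the expected number of rounds is $2/(hq)$.

For $t\le D$, description (a) in the same proof and the bound in Lemma~\ref{extended} give
\[
P(\tau>t)=\Exp\bigl[q_{\Delta-t}(Y_t,b);\rho>t\bigr]\le\psi_t(a)/h .
\]
The expected cost of step (2) is thus
\[
2T+h\{\Delta+\Exp(\tau\wedge D)\}\le2T+h\Delta+\Exp(\rho\wedge D).
\]
The expected cost of step (3) is at most $2\Exp(\rho\wedge D)+3T$. Wald's identity gives the upper bound in (\ref{cost}). The lower bound holds because a successful round costs at least $\Delta$.

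By (\ref{qlim}), $q\to1$, and $q=1+O(\mathrm{e}^{-\lambda\Delta})$ if there is a gap. By Lemma~\ref{meet}, $\Exp(\rho\wedge\Delta)=\int_0^\Delta\psi_t(a)\,\dd t$ is $o(\Delta)$, and it is bounded if there is a gap. This proves (i).

For (ii), put $u=F(a)$, $v=F(b)$ and $\chi(a)=\int_0^\infty\psi_t(a)\,\dd t$. Minkowski's inequality and Lemma~\ref{meet} give $\|\chi\|\le1/\lambda$. Moreover,
\[
h=v(1-v)-\bigl\|S_T(1_{(\ell,b)}-v)\bigr\|^2\ge(1-\mathrm{e}^{-2})\,v(1-v).
\]
We integrate (\ref{cost}) against $q_\Delta(a,b)\mu(\dd a)\mu(\dd b)$. The factor $q$ cancels, and the two directions contribute equally. The integral of $1/\{v(1-v)\}$ over $|v-\frac12|\le|u-\frac12|$ is $2l(u)$, where $l(u)=|\log\{u/(1-u)\}|$. We have $\int_0^1l=2\log2$ and $\int_0^1l^2=\pi^2/3$. By the Cauchy--Schwarz inequality,
\[
\Exp L-\Delta\le\frac4{1-\mathrm{e}^{-2}}\int\Bigl\{3\chi(a)+\frac5\lambda\Bigr\}\,l(F(a))\,\mu(\dd a)
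\le\frac{4(\sqrt3\,\pi+10\log2)}{(1-\mathrm{e}^{-2})\lambda}<\frac{58}\lambda.\qedhere
\]
\end{proof}

\section{Examples}\label{sec3}

The numbers in this section come from formulas (\ref{acc}) and (\ref{EN}), not from simulation.

\subsection{The Ornstein--Uhlenbeck bridge}

Let $\dd X_t=-\theta X_t\,\dd t+\sigma\,\dd W_t$ with $\theta>0$, so that $\lambda=\theta$. Define $\varphi\in(0,\pi/2)$ by $\cos\varphi=\mathrm{e}^{-\theta\Delta}$. With $\mu$ normalized, $q_\Delta(0,0)=1/\sin\varphi$. Two centred jointly normal variables with correlation $\cos\varphi$ have opposite signs with probability $\varphi/\pi$. So for $a=b=0$,
\[
P(E)=\frac{\varphi}{\pi\sin\varphi},
\]
which increases from $1/\pi$ to $1/2$ as $\Delta$ goes from $0$ to $\infty$.

The study in \cite{BS} uses $\theta=0.5$, $\sigma=1$ and $\Delta=1$. For these values the last formula gives $0.37$, and (\ref{EN}) gives fewer than $4.8$ trials per bridge for data from the model. That study found the approximate method clearly biased for the bridges from $-2$ to $-2$ and from $-3$ to $-2$. In both cases the end-point test accepts about one trial in five.

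\subsection{Bridges in a bounded potential}

The next class has infinite speed measure and is therefore outside the scope of the theorem in \cite{BS,BMS}. It contains the sine diffusion $\dd X_t=\sin X_t\,\dd t+\dd W_t$.

\begin{prop}\label{bounded}
Let $\dd X_t=U'(X_t)\,\dd t+\dd W_t$ on $\R$, with $U$ smooth and bounded. There are $c,C>0$, depending only on $\sup|U|$, such that for all $a$, $b$ and $\Delta$,
\[
P(E)\ge c\exp\{-C(b-a)^2/\Delta\}.
\]
\end{prop}

\begin{proof}
The scale function is unbounded at both ends, so the diffusion does not explode. Take $m=\mathrm{e}^{2U}$. The change of variable $\xi(x)=\int_0^xm$ is bi-Lipschitz and maps $\mu$ to Lebesgue measure. It turns the generator into $f\mapsto\frac12(kf')'$, where $k=m^2\circ\xi^{-1}$ is bounded away from zero and infinity. The heat kernel of such an operator has a Gaussian lower bound for all times, with constants that depend only on the bounds for $k$; see Aronson \cite{Ar} and Fabes and Stroock \cite{FS}. Thus
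\[
q_\Delta(x,y)\ge c_1\Delta^{-1/2}\exp\{-C(x-y)^2/\Delta\}.
\]
By symmetry we may assume that $a\le b$. Then
\[
H_\Delta(a,b)\ge Q\bigl(a<y_0<a+\sqrt\Delta,\ a-\sqrt\Delta<y_\Delta<a\bigr)\ge c_2\sqrt\Delta,
\]
and (\ref{acc}) completes the proof.
\end{proof}

\subsection{Bridges without discretization error}

If the unconditioned paths come from a numerical scheme, its error is passed on to the bridge. Mider et al.\ \cite[Section 4.1]{MJPRS} showed how to draw $Z$ without such error, as the proposal for their Markov chain. Combined with Theorem~\ref{main}, that step alone gives exact bridges. We count as one operation each arithmetic operation, each function evaluation and each uniform or normal draw.

\begin{cor}\label{skeleton}
Let $I=\R$ and $\sigma=1$. Suppose that $\alpha$ is continuously differentiable, that $\alpha$ and $\alpha'$ have known bounds, and that $\alpha$, $\alpha'$ and an antiderivative of $\alpha$ can be evaluated. Then the values of the bridge at given times $t_1<\dots<t_k$ can be drawn exactly in an expected number $O((1+\Delta+k)/P(E))$ of operations. If the diffusion is ergodic, or is as in Proposition~\ref{bounded}, this is $O(\Delta+k)$ for fixed $a$ and $b$ as $\Delta\to\infty$.
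\end{cor}

\begin{proof}
On an interval of length at most one, the algorithm EA1 of \cite{BPR06} returns an exact finite skeleton of the unconditioned diffusion. Given the skeleton, the path consists of independent Brownian bridges. Since $\alpha$ and $\alpha'$ are bounded, the expected cost is bounded uniformly in the starting point. Applying EA1 on successive intervals gives skeletons of $X^1$ and $\bar X$ at expected cost $O(1+\Delta)$.

Interpolate both paths to the grid formed by the two skeletons and $t_1,\dots,t_k$. Consider a cell of length $\delta$, and let $d_0$ and $d_1$ be the values of $X^1-\bar X$ at its ends. In the cell this difference is a Brownian bridge with variance parameter two. It has a zero with probability $\min\{1,\exp(-d_0d_1/\delta)\}$, independently for different cells. Drawing these events determines $E$ and the first cell with a meeting, and hence $Z$ at all grid points. One trial thus has expected cost $O(1+\Delta+k)$. The claims follow from Wald's identity, Theorems~\ref{main} and~\ref{average}, and Proposition~\ref{bounded}.
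\end{proof}

The corollary applies to the sine diffusion. After a linear change of scale it also applies to the hyperbolic diffusion $\dd X_t=-\theta X_t(1+X_t^2)^{-1/2}\dd t+\sigma\,\dd W_t$ studied in \cite{BS}.

\section{Likelihood inference}\label{sec4}

Our samplers can replace the Markov chain in the E-step of the EM-algorithm in \cite[Section 4.1]{BS}. The Monte Carlo averages then have independent, unbiased terms and need no burn-in.

The number of trials is also informative, because (\ref{acc}) contains the transition density. Unbiased estimators of that density are known from Beskos, Papaspiliopoulos, Roberts and Fearnhead \cite{BPRF}, who work with a unit diffusion coefficient and Girsanov's formula. Here a slightly stricter end-point test replaces the unknown factor $H_\Delta$ by an explicit one. Inverse binomial sampling, for which see DeGroot \cite{DG} and van Opheusden, Acerbi and Ma \cite{OAM}, then estimates the logarithm.

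\begin{theo}\label{lik}
Let $a\ne b$, let $J$ be the open interval between them, and put $E'=E\cap\{X^1_\Delta\in J\text{ or }X^2_\Delta\in J\}$. Given $E'$, the path $Z$ is an exact bridge, and
\[
P(E')=p_\Delta(a,b)\,\mu(J)/m(b).
\]
If $N$ is the number of trials up to the first occurrence of $E'$, then
\[
\log\frac{m(b)}{\mu(J)}-\sum_{j=1}^{N-1}\frac1j
\]
is an unbiased estimator of $\log p_\Delta(a,b)$ with variance at most $\pi^2/6$.
\end{theo}

\begin{proof}
Suppose that $a<b$; the other case is symmetric. Up to a $Q$-null set, the paths in $A$ with an end-point in $J$ form the disjoint union of $\{y_0\in J,\ y_\Delta<b\}$ and $\{y_0>b,\ y_\Delta\in J\}$. By time reversal the second set has measure $Q(y_0\in J,\ y_\Delta>b)$, so the union has measure $\mu(J)$. The first two claims now follow from (\ref{prod}).

Put $x=1-P(E')$ and $s_n=\sum_{j=1}^n1/j$, with $s_0=0$. Since $P(N>n)=x^n$,
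\[
\Exp s_{N-1}=\sum_{n\ge1}\frac{x^n}n=-\log P(E'),
\]
which proves unbiasedness. Likewise,
\[
\Exp s_{N-1}^2=\sum_{n\ge1}x^n\Bigl(\frac{2s_{n-1}}n+\frac1{n^2}\Bigr)=\log^2(1-x)+\sum_{n\ge1}\frac{x^n}{n^2}.
\]
So the variance is $\sum_nx^n/n^2\le\pi^2/6$.
\end{proof}

Summing independent estimators over $n$ observed transitions gives an unbiased estimator of the log-likelihood with variance at most $n\pi^2/6$, for every model and parameter value. The expected number of trials for a transition is $1/P(E')$, which is large when the transition is improbable or its end-points are very close.

\section{Conclusion}\label{sec5}

The bias of the spliced path of Bladt and S{\o}rensen disappears when the path is accepted according to the end-points of the two unused pieces. This replaces their Markov chain by independent exact draws and removes the assumption of a finite speed measure. The test is within a factor two of the best possible rule for that path. For ergodic diffusions, a second kind of proposal makes a long exact bridge asymptotically as cheap as one unconditioned path.

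Exactness holds for all end-points and all diffusions considered here, but efficiency does not. The acceptance probability can be small for improbable end-points, and for non-ergodic diffusions over long intervals. By Theorem~\ref{two}, progress in those cases requires a different proposal. The argument also depends on the order of the real line, and we do not know of a counterpart for the multivariate construction of \cite{BFS}.

\begin{thebibliography}{99}\small

\bibitem{Ar} Aronson, D.G. (1967). Bounds for the fundamental solution of a parabolic equation. \emph{Bull. Amer. Math. Soc.} \textbf{73} 890--896.

\bibitem{BPR06} Beskos, A., Papaspiliopoulos, O. and Roberts, G.O. (2006). Retrospective exact simulation of diffusion sample paths with applications. \emph{Bernoulli} \textbf{12} 1077--1098.

\bibitem{BPR08} Beskos, A., Papaspiliopoulos, O. and Roberts, G.O. (2008). A factorisation of diffusion measure and finite sample path constructions. \emph{Methodol. Comput. Appl. Probab.} \textbf{10} 85--104.

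\bibitem{BPRF} Beskos, A., Papaspiliopoulos, O., Roberts, G.O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. Ser. B} \textbf{68} 333--382.

\bibitem{BFS} Bladt, M., Finch, S. and S{\o}rensen, M. (2016). Simulation of multivariate diffusion bridges. \emph{J. R. Stat. Soc. Ser. B} \textbf{78} 343--369. Corrigendum (2022), \textbf{84} 1581--1585.

\bibitem{BMS} Bladt, M., Mider, M. and S{\o}rensen, M. (2021). Corrigendum to ``Simple simulation of diffusion bridges with application to likelihood inference for diffusions''. \emph{Bernoulli} \textbf{27} 218--220.

\bibitem{BS} Bladt, M. and S{\o}rensen, M. (2014). Simple simulation of diffusion bridges with application to likelihood inference for diffusions. \emph{Bernoulli} \textbf{20} 645--675.

\bibitem{BJL} Blanchet, J., Jin, J. and Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

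\bibitem{BoSa} Borodin, A.N. and Salminen, P. (2002). \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Basel: Birkh\"auser.

\bibitem{DG} DeGroot, M.H. (1959). Unbiased sequential estimation for binomial populations. \emph{Ann. Math. Statist.} \textbf{30} 80--101.

\bibitem{DH} Delyon, B. and Hu, Y. (2006). Simulation of conditioned diffusion and application to parameter estimation. \emph{Stochastic Process. Appl.} \textbf{116} 1660--1675.

\bibitem{DHKN} Dughmi, S., Hartline, J., Kleinberg, R. and Niazadeh, R. (2021). Bernoulli factories and black-box reductions in mechanism design. \emph{J. ACM} \textbf{68}(2).

\bibitem{FS} Fabes, E.B. and Stroock, D.W. (1986). A new proof of Moser's parabolic Harnack inequality using the old ideas of Nash. \emph{Arch. Rational Mech. Anal.} \textbf{96} 327--338.

\bibitem{FPY} Fitzsimmons, P., Pitman, J. and Yor, M. (1993). Markovian bridges: construction, Palm interpretation, and splicing. In \emph{Seminar on Stochastic Processes, 1992} 101--134. Boston: Birkh\"auser.

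\bibitem{GLR} Gon\c{c}alves, F.B., {\L}atuszy\'nski, K. and Roberts, G.O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Braz. J. Probab. Stat.} \textbf{31} 732--745.

\bibitem{IM} It\^o, K. and McKean, H.P. (1965). \emph{Diffusion Processes and Their Sample Paths}. Berlin: Springer.

\bibitem{KM} Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific J. Math.} \textbf{9} 1141--1164.

\bibitem{Liu} Liu, J.S. (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. \emph{Stat. Comput.} \textbf{6} 113--119.

\bibitem{MJPRS} Mider, M., Jenkins, P.A., Pollock, M., Roberts, G.O. and S{\o}rensen, M. (2019). Simulating bridges using confluent diffusions. arXiv:1903.10184.

\bibitem{RS} Roberts, G.O. and Stramer, O. (2001). On inference for partially observed nonlinear diffusion models using the Metropolis--Hastings algorithm. \emph{Biometrika} \textbf{88} 603--621.

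\bibitem{SMZ} Schauer, M., van der Meulen, F. and van Zanten, H. (2017). Guided proposals for simulating multi-dimensional diffusion bridges. \emph{Bernoulli} \textbf{23} 2917--2950.

\bibitem{OAM} van Opheusden, B., Acerbi, L. and Ma, W.J. (2020). Unbiased and efficient log-likelihood estimation with inverse binomial sampling. \emph{PLoS Comput. Biol.} \textbf{16} e1008483.

\end{thebibliography}

\end{document}
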